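# Sharp Rates for Censorship in On-Chain Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in an on-chain auction can pay block proposers to omit competing bids. Fox, Pai and Resnick solved one symmetric equilibrium of this game for many bidders, assuming that the adversary's value is uniform. We consider the auction without a reserve price, and study all equilibria with truthful bids in which the adversary does not censor when he is sure to lose. These may be asymmetric, mixed or pooling, and may involve selective censorship. For arbitrary continuous value distributions, we bound the probability that an honest bidder wins in terms of the gap between the two highest honest values.

Under power-law tail conditions, and with polynomially many blocks, we find the exact threshold for the auction to function. An honest bidder wins with probability tending to one if and only if the number of blocks times the typical gap tends to infinity. Under a restriction on off-path beliefs we also find the order of this probability. Below the threshold we find its leading constant when the adversary's density at zero is positive and finite. With one block and $n$ honest bidders, and all values uniform, it is asymptotic to $0.2219\ldots/n$, which corrects the earlier bound $O(n^{-3/2})$. The equilibria we study always exist after an arbitrarily small perturbation of the game, and exist without it under a condition on the distributions.

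**Keywords:** Censorship Resistance, Auctions, Blockchain, Public Goods

## 1. Introduction

A smart contract can run an auction only on the bids that reach it, and the proposer of a block decides which ones do. What protects a bid is its tip, which the proposer forfeits by leaving the bid out. If bidding stays open for $m$ blocks with different proposers, an adversary must make up this loss $m$ times. A seller who cares about speed therefore wants to know how small $m$ can be.

Fox, Pai and Resnick (2023), henceforth FPR, modelled this problem with $n$ honest bidders and one colluding bidder, who sees the tips and can buy the omission of any set of bids. Their main result is an equilibrium in which tips act as a public good, so that the colluding bidder almost always wins when $n$ is large. For $n\ge2$ their analysis needs his value to be uniform, and they leave other distributions open. It also describes a single equilibrium, in which he censors all bids or none. The general problem is harder because tips signal values, and he can use the signals to choose whom to censor.

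We analyze the game without solving for its equilibria. As in FPR's main result, bids are truthful and there is no reserve price. We add one tie-breaking rule: a colluding bidder who is sure to lose does not censor. Among the types of an honest bidder who use a given tip, the lowest can then profit only when nothing is censored. Since she is willing to pay the tip, expected tips cannot exceed the rent earned in the uncensored auction. That rent is the gap $\Delta$ between the two highest honest values. This gives a bound for every equilibrium and all continuous distributions (Proposition 1).

We then show that the bound has the right order. Suppose that the distributions have power-law tails, as Beta distributions do, and that $m$ is at most polynomial in $n$. Let $a$ denote the scale of $\Delta$. Honest bidders win with probability tending to one exactly when $ma\to\infty$ (Proposition 4). The threshold for $m$ is thus of order $n$ for uniform honest values and of order $\sqrt n$ for Beta$(2,2)$ values.

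Suppose also that a tip is attributed only to types who find it optimal, or to the highest type. Then the probability of an honest win and the seller's revenue both have order $F_0(ma)$, where $F_0$ is the colluding bidder's CDF. When $ma\to0$ and $F_0$ is asymptotically linear at zero, all these equilibria have the same leading constant, which we compute (Proposition 3). In the uniform single-block case this shows that the rate is $1/n$, and that FPR's faster rate is incorrect.

Neither restriction on equilibria can simply be dropped. Without the restriction on beliefs, the lower bound can fail. Without the tie-breaking rule, FPR's own game has a symmetric equilibrium in which honest bidders win about 20% of the time for all large $n$ (Proposition 5).

## 2. Related Literature

The model, the definition of censorship resistance as a cost, and the public good interpretation of tips are due to FPR. So is the observation that small tips make censorship all-or-nothing, which we use in Proposition 2(b).

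Later work has mostly studied ways to make censorship more expensive. Wadhwa et al. (2025) and Stouka et al. (2025) design incentives for inclusion lists. Garimidi, Neu and Resnick (2025) and Milionis and Babel (2026) study concurrent proposers, as do Saraf et al. (2026), who compute bribery costs for exogenous tips. Alpos et al. (2026) give a sealed-bid protocol based on timestamping and inclusion lists. Berger et al. (2025) study censorship over consecutive blocks in fraud proofs. To our knowledge, none of this work extends the equilibrium analysis of FPR's single-proposer auction.

If censorship is all-or-nothing, tipping resembles a subscription game with an uncertain threshold. Barbieri and Malueg (2010) give conditions for existence and uniqueness in such games with private values, and find simple equilibria for uniform thresholds. Mailath and Postlewaite (1990) show that provision fails in large populations. In our setting the threshold is set by a player who draws inferences from the contributions, and the benefit to each contributor depends on the others' values. Our argument about the lowest type in a pool is borrowed from the unraveling arguments of Grossman (1981) and Milgrom (1981). Our existence proofs use standard methods: distributional strategies (Milgrom and Weber, 1985), trembles, and single crossing (Athey, 2001).

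## 3. Modelling the Auction

One good is sold in a second-price auction with no reserve. Honest bidders $1,\dots,n$, with $n\ge2$, have i.i.d. values with CDF $F$. The colluding bidder $0$ has an independent value with CDF $F_0$. Both CDFs are continuous, and all values lie in $[0,1]$.

Following FPR's Example 2, we represent an auction over $m\ge1$ blocks by its censorship resistance: omitting a bid with tip $t$ costs $mt$. We also allow a friction $\delta\in[0,1]$. If $\delta=0$, any nonnegative tip is admissible. If $\delta>0$, tips are multiples of $\delta$. The game is as follows.

1. Each honest bidder submits a sealed bid and a public tip $t_i$.
2. Bidder $0$ sees the tips. He chooses the set $A$ of honest bids to leave in, pays $m\sum_{i\notin A}t_i$, and decides whether to bid. If he censors nothing and does not bid, we say that he *withdraws*. Otherwise he bears an additional cost $\delta$.
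3. The auction is run on the included bids, and the bidders in $A$ pay their tips.

For $\delta=0$ and $m=1$ this is FPR's game, with the proposer's acceptance rule substituted in. The case $\delta>0$ serves only to guarantee existence.

After a tip $t$ from bidder $i$, bidder $0$ holds a belief $\mu_i(\cdot\mid t)$ about $v_i$, independently across bidders. Let $\ell_i(t)$ be the lowest point of its support.

**Definition 1.** An *equilibrium* is a perfect Bayesian equilibrium in which all submitted bids are truthful and there is *no idle censorship*: bidder $0$ either withdraws, or *enters*, meaning that he bids and $v_0\ge\ell_i(t_i)$ for all $i\in A$.

An equilibrium is *skeptical* if, for all $i$ and $t$, each point in the support of $\mu_i(\cdot\mid t)$ is either $1$ or a type for which $t$ is an optimal tip.

FPR require that bidder $0$ not compete when he cannot win. We require that he not bribe either. This is automatic when $\delta>0$, and it only breaks ties when $\delta=0$. Unlike FPR, we do not require symmetric or pure tipping. Skepticism already holds after almost every equilibrium tip, by Bayes' rule, so it is a restriction on off-path beliefs.

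We use the following notation.

- $T_A=\sum_{i\in A}t_i$. The total tip is $T$, and $T_{-i}=T-t_i$.
- $M_A=\max_{i\in A}v_i$, with $M_\emptyset=0$. The highest honest value other than $v_i$ is $Y_i$.
- $\Delta=v_{(1)}-v_{(2)}$ is the gap between the two highest honest values.
- $S(v)=\mathbb E(v-Y_i)^+=\int_0^vF^{n-1}(y)\,dy$.
- $H$ is the event that an honest bidder wins, and $D\subseteq H$ is the event that bidder $0$ withdraws.
- $u_i(v,t)$ is bidder $i$'s expected payoff with value $v$ and tip $t$. We write $\mathbb P_t$ and $\mathbb E_t$ when she tips $t$ and everyone else follows the equilibrium.

## 4. Results

We begin with a bound that holds for every $n$. We then turn to existence and to large auctions. Longer proofs are in the appendix.

### 4.1. A Bound for Every Equilibrium

Call a tip $t$ of bidder $i$ *credible* if $u_i(\ell_i(t),t)\ge0$.

**Lemma 1.** *In any equilibrium, the tips submitted are almost surely credible. In a skeptical equilibrium, every tip with $\ell_i(t)<1$ is credible. Every credible tip satisfies*
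$$t\,\mathbb P_t(i\in A)\le\mathbb E_t\big[\mathbf 1_D\,(\ell_i(t)-Y_i)^+\big].\tag{1}$$
*Consequently, for every $y\in[0,1]$,*
$$\mathbb E\Big[\sum_{i\in A}t_i\mathbf 1\{v_i\le y\}\Big]\le\mathbb E\big[\Delta\,\mathbf 1_D\,\mathbf 1\{v_{(1)}\le y\}\big].\tag{2}$$

*Proof.* For almost every submitted tip $t$, that tip is optimal for $\mu_i(\cdot\mid t)$-almost every type. Payoffs are $1$-Lipschitz in the value, so $t$ is also optimal for $\ell_i(t)$. An optimal tip gives a nonnegative payoff, because a zero tip does. This proves the first two claims.

If bidder $0$ enters and leaves $i$ in, he bids at least $\ell_i(t)$, and type $\ell_i(t)$ earns nothing in the auction. Her payoff is therefore the right side of (1) minus the left side, which proves (1).

Given $t_i$, the value $v_i$ is independent of $(A,D,Y_i)$, and almost surely $v_i\ge\ell_i(t_i)$. Replace $\ell_i(t_i)$ by $v_i$ in (1), integrate over $\{v_i\le y\}$ and sum over $i$. Only the highest bidder has $(v_i-Y_i)^+>0$, and for her it equals $\Delta$. This gives (2). ∎

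Bidder $0$ can always censor everyone and earn $v_0-mT-\delta$. Comparing his choice with this option, at any profile of tips,
$$v_0\le mT+\delta\ \text{ if he withdraws},\qquad \mathbb E_\mu\min\{v_0,M_A\}\le mT_A\ \text{ if he enters}.\tag{3}$$
Thus honest bidders win only if enough tips are paid, while Lemma 1 limits what they are willing to pay.

**Proposition 1.** *In every equilibrium,*
$$\mathbb E\big[(v_0-\delta)\mathbf 1_H\big]\le m\,\mathbb E[\Delta\mathbf 1_H].$$
*Hence, for every $b>0$,*
$$\mathbb P(H)\le\frac1b\,\mathbb E\int_0^{\,b+\delta+m\Delta}F_0(y)\,dy.$$

*Proof.* Condition on $v_0$, the tips and bidder $0$'s action. His beliefs are almost surely correct. If he enters, $H$ requires $M_A\ge v_0$. So in both cases of (3), $mT_A$ is at least $v_0-\delta$ times the conditional probability of $H$. Take expectations, then use (2) with $y=1$ and $D\subseteq H$. This proves the first inequality. It follows that
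$$b\,\mathbb P(H)\le\mathbb E\big[(b+\delta+m\Delta-v_0)\mathbf 1_H\big]\le\mathbb E(b+\delta+m\Delta-v_0)^+.$$
Integrating over $v_0$, which is independent of $\Delta$, gives the second. ∎

**Corollary 1.** *If $\delta=0$ and $F_0(y)\le\Gamma y$ for all $y\ge0$, every equilibrium has*
$$\mathbb P(H)\le\Gamma m\Big(\mathbb E\Delta+\sqrt{\mathbb E\Delta^2}\Big).$$
*If $\delta=0$ and all values are uniform on $[0,1]$, then $\mathbb P(H)\le(1+\sqrt2)\,m/(n+1)$.*

*Proof.* Take $b=m\sqrt{\mathbb E\Delta^2}$. In the uniform case $\mathbb E\Delta=1/(n+1)$ and $\mathbb E\Delta^2=2/((n+1)(n+2))$. ∎

### 4.2. Existence for General Distributions

Let $\bar v_0$ be the highest point in the support of $F_0$.

**Proposition 2.**

*(a) If $\delta>0$, a skeptical equilibrium exists for all $n$, $m$, $F$ and $F_0$.*

*(b) Suppose that $\delta=0$, that $F_0(y)>0$ for all $y>0$, and that*
$$S(v)\le\frac{v}{mn}\quad\text{for all }v<\bar v_0.\tag{4}$$
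*Then there is a skeptical equilibrium with a common nondecreasing tipping function $\tau\le S$. In it, bidder $0$ censors every honest bid if $v_0\ge mT$ and withdraws otherwise.*

For $m=1$, condition (4) follows from FPR's Assumption 1. Part (b) therefore extends their existence result from the uniform $F_0$ to every continuous $F_0$ whose support contains zero. Condition (4) also holds for all large $n$ if $F(\bar v_0)<1$ and $m$ is polynomial in $n$, because $S(v)\le vF(\bar v_0)^{n-1}$ for $v<\bar v_0$. None of our other results uses (4).

### 4.3. Many Bidders

We now let $n\to\infty$, with $m$ and $\delta$ allowed to depend on $n$.

**Assumption 1.** The distributions are fixed, and there are positive constants $c,\beta,\gamma,\alpha,\eta$ such that, as $y\downarrow0$,
$$1-F(1-y)\sim cy^\beta,\qquad F_0(y)\sim\gamma y^\alpha,\qquad 1-F_0(1-y)=O(y^\eta).$$
The number of blocks $m$ is bounded by a polynomial in $n$, and $\delta=o(n^{-1/\beta})$.

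Any two Beta distributions satisfy the tail conditions, and $\delta=0$ is allowed. Define
$$a=(cn)^{-1/\beta},\qquad \lambda=ma,\qquad w(z)=\int_z^\infty e^{-y^\beta}dy.$$
Let $\kappa_\beta$ be the positive solution of
$$2\kappa=\int_0^\infty\big(w(z)-\kappa\big)^+\,\beta z^{\beta-1}dz.\tag{5}$$
There is exactly one, because the right side is continuous, nonincreasing in $\kappa$, and positive at $\kappa=0$. For $\beta=1$ the equation is $\kappa(3-\ln\kappa)=1$, so $\kappa_1=0.2219\ldots$

The following is our main result.

**Proposition 3.** *Under Assumption 1, take any sequence of equilibria, and let $\mathrm{Rev}$ be the seller's expected revenue.*

*(i) $\mathbb P(H)$ and $\mathrm{Rev}$ are $O(\min\{1,\lambda\}^\alpha)$.*

*(ii) If the equilibria are skeptical, both are $\Theta(\min\{1,\lambda\}^\alpha)$.*

*(iii) If the equilibria are skeptical, $\alpha=1$ and $\lambda\to0$, then*
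$$\mathbb P(H)\sim\mathrm{Rev}\sim\kappa_\beta\,\gamma\,\lambda.$$

**Corollary 2.** *Suppose that $F$ and $F_0$ have continuous densities on $[0,1]$, with $f(1)>0$ and $f_0(0)>0$. If $m=o(n)$ and $\delta=o(1/n)$, then along every sequence of skeptical equilibria,*
$$\mathbb P(H)\sim\mathrm{Rev}\sim\kappa_1\,\frac{f_0(0)}{f(1)}\cdot\frac mn.$$

This is part (iii) with $\beta=1$, $c=f(1)$ and $\gamma=f_0(0)$.

Corollary 2 conflicts with Proposition 4 of FPR. In their uniform equilibrium, $\mathbb P(H)=\underline v^n/(n-1)$, where $\underline v$ is the value at which tips become positive. They state that $\underline v^n\le n^{-1/2}$ for large $n$. The conflict can be settled directly. With $y=\underline v^n$, their equation (4) rearranges to
$$y\Big(3+\frac4{n-1}+n\big(1-y^{1/n}\big)\Big)=1.$$
Since $n(1-y^{1/n})\le\ln(1/y)$, the solution stays away from zero, and so $y\to\kappa_1$. Their proof drops a term that cancels the leading one. Their equilibrium is correct, as is the conclusion that honest bidders rarely win in it, but the rate is $1/n$.

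Skepticism cannot be omitted from part (ii). Let $F$ be uniform, $F_0(y)=y^2$, $m=1$ and $\delta=0$. Suppose that everyone tips zero and is censored. After one bidder deviates to $t>0$, bidder $0$ believes that her value is $\min\{t,1\}$, and he withdraws if $v_0<t$. Otherwise he censors the others and is indifferent about censoring her. Let him leave her in exactly when $v_0\ge1-t$. For $t\le1/2$ her payoff is at most
$$t^2\Big(\frac1n-t\Big)+\int_{1-t}^1(1-v_0-t)\,2v_0\,dv_0\le\frac{t^2}n-t^2<0.$$
For $t>1/2$ it is nonpositive, since $S\le1/2$ and $1-v_0<t$ whenever he enters. So this is an equilibrium with $\mathbb P(H)=0$.

## 5. Restoring the Auction

### 5.1. Adding Blocks

Proposition 3 shows that the auction fails when $\lambda\to0$. The next result says exactly when it succeeds. It does not need skepticism.

**Proposition 4.** *Under Assumption 1, the following are equivalent along any sequence of equilibria:*

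1. *$m/n^{1/\beta}\to\infty$;*
2. *$\mathbb P(H)\to1$;*
3. *$\mathrm{Rev}\to1$;*
4. *with probability tending to one, the good goes to the bidder with the highest of the $n+1$ values.*

FPR argue, for uniform values and their particular equilibrium, that the number of blocks must outgrow the number of bidders. Their multi-block proposition stretches bidder $0$'s support to an interval longer than $m$, and they leave the support $[0,1]$ open. Proposition 4 covers this case. For uniform values it shows that their condition is both necessary and sufficient. In general the threshold depends on how crowded the top of the honest distribution is, and not on $F_0$.

### 5.2. Idle Censorship

It may seem harmless to let a losing bidder $0$ censor bids that carry no tip. In fact this changes the conclusion, because it makes the public good excludable.

**Proposition 5.** *Let all values be uniform on $[0,1]$, let $\delta=0$, and fix $m$. For all large $n$ there is a perfect Bayesian equilibrium with idle censorship in which bids are truthful, tips are symmetric and pure, and bidder $0$ bids only when he can win. Along these equilibria,*
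$$\mathbb P(H)\to1-p_m-\frac{p_m}2\ln\frac1{p_m},\qquad p_m=\frac2{2m+1}.$$

For $m=1$ these equilibria satisfy FPR's refinement, and the limit is $0.198\ldots$ A restriction beyond theirs is therefore needed for the auction to fail in all equilibria.

## 6. Discussion

Without idle censorship, honest bidders will together spend no more on protection than the winner's expected rent. Competition drives that rent to zero, while the adversary stands to gain the whole value of the good. Under Assumption 1, sequential blocks restore the auction exactly when they multiply the rent by enough to outweigh this difference. Asymmetric tipping and pooling do not change the threshold. For a seller who cannot wait that long, this strengthens FPR's case for concurrent proposers.

### 6.1. Open Questions

Three questions remain. First, for $\delta=0$ we prove that skeptical equilibria exist only under the hypotheses of Proposition 2(b). These exclude, for example, uniform values with $m\ge2$. In such cases our results apply to whatever equilibria exist at $\delta=0$, and to those that exist for every sufficiently small $\delta>0$. Second, we do not find the leading constant when $\alpha\ne1$ or when $\lambda$ has a positive finite limit. Third, Proposition 5 suggests that a seller might gain by rejecting bids whose tips are below a minimum. We have not analyzed that design.

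## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 2

A tip above $1$ never gives a positive payoff. In both parts we therefore restrict honest bidders to tips in $[0,1]$. After a larger tip, bidder $0$ believes that the value is $1$ and plays a best reply.

**Part (a).** Milgrom and Weber (1985) show that an equilibrium in distributional strategies exists in any Bayesian game with finitely many players, independent types in $[0,1]$, finite action sets and continuous payoffs. With truthful bids our game has this form. An action of bidder $0$ is a plan that assigns a choice to each of the finitely many tip profiles.

Perturb the game so that each honest bidder is independently replaced, with probability $\pi>0$, by a bidder who has value $1$, bids it, and tips uniformly at random. Take an equilibrium of the perturbed game. Every tip profile has positive probability, so bidder $0$ is optimal at each one. His posterior after a tip $t$ is supported on $1$ and on types for which $t$ is optimal.

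Let $\pi\to0$ along a sequence on which the distributional strategies and the finitely many posteriors converge weakly. Each player's payoff from each choice then converges, uniformly in the player's own value because it is $1$-Lipschitz in that value. Every point in the support of a weak limit is a limit of points in the approximating supports. So the limit strategies are best replies, after a change on null sets of types, and the limit beliefs are skeptical. Bayes' rule passes to the limit at every tip with positive limiting probability. There is no idle censorship because $\delta>0$.

**Part (b).** Fix the stated strategy of bidder $0$. An honest bidder's payoff is then
$$V(v,t)=\mathbb E\big[F_0(mt+mT_{-i})\big((v-Y_i)^+-t\big)\big].$$
The probability measures on pairs $(v,t)\in[0,1]^2$ with first marginal $F$ form a convex, weakly compact set, and the integrand is continuous. By the Kakutani–Fan–Glicksberg theorem, one such measure is a best reply to itself. Let the other bidders use it.

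We claim that optimal tips are monotone. The expected tip paid, $C(t)=t\,\mathbb EF_0(mt+mT_{-i})$, is strictly increasing. Suppose that $v<v'$ and $t>t'$, with $t$ optimal for $v$ and $t'$ optimal for $v'$. Put $G=F_0(mt+mT_{-i})-F_0(mt'+mT_{-i})\ge0$. Then
$$\mathbb E[G(v-Y_i)^+]\ \ge\ C(t)-C(t')\ \ge\ \mathbb E[G(v'-Y_i)^+].$$
The middle term is positive, so $\mathbb E[G\mathbf 1\{Y_i<v\}]>0$. But then the right side strictly exceeds the left, a contradiction.

Hence the optimal tip is unique for all but countably many $v$, and the fixed point is induced by a nondecreasing selection $\tau$ of optimal tips. The first factor in $V$ is now nondecreasing in the other bidders' independent values, and the second is nonincreasing. By Harris's correlation inequality their covariance is nonpositive, so
$$0\le V(v,\tau(v))\le\mathbb E\big[F_0(m\tau(v)+mT_{-i})\big]\,\big(S(v)-\tau(v)\big).$$
The expectation is positive whenever $\tau(v)>0$. Thus $\tau\le S$.

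After a tip $t$, let the belief be $F$ conditioned on the interval $\tau^{-1}(t)$ if that interval has positive measure. If it is nonempty and null, use a point mass in it. If it is empty, use a point mass at $1$. These beliefs obey Bayes' rule, and they are skeptical by continuity of $V$.

It remains to check bidder $0$'s incentives. Fix any tips and any set $A$. Under his beliefs, almost surely either $M_A\ge\bar v_0\ge v_0$, or every $j\in A$ has $v_j<\bar v_0$ and $t_j=\tau(v_j)$. In the second case (4) gives $mT_A\le M_A$. In both cases his payoff is at most
$$(v_0-mT_A)^+-m(T-T_A)\le(v_0-mT)^+,$$
and the stated strategy attains this. ∎

### A.2. Estimates for Large Auctions

Assumption 1 is in force in A.2–A.4, and $n$ is large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Since $\lambda\ge a$, negligible terms are $o(a\lambda^\alpha)$. We write $\lesssim$ for an inequality up to a constant independent of $n$ and $i$.

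Assumption 1 implies that $F_0(y)$ lies between two positive multiples of $\min\{1,y\}^\alpha$ for all $y\ge0$. It also implies $F(1-y)\le e^{-c_1y^\beta}$ on $[0,1]$, for some $c_1>0$.

Put $z_i=(1-v_i)/a$ and $Z=(1-v_{(2)})/a$. Then $\Delta\le aZ$ and $1-Y_i\le aZ$. We use three standard facts.

- **(E1)** $n\,\mathbb P(z_i\le z)\to z^\beta$. Hence the points $z_i$ converge to a Poisson process with atomless intensity, and $\Delta/a$ converges in law to a strictly positive variable.
- **(E2)** Every moment of $Z$ is bounded in $n$. To see this, split the bidders into two halves. If $Z>z$, one half lies entirely below $1-az$, so $\mathbb P(Z>z)\le2F(1-az)^{\lfloor n/2\rfloor}\le2e^{-c_2z^\beta}$ for some $c_2>0$.
- **(E3)** $S(1-az)/a=\int_z^{1/a}F(1-ay)^{n-1}dy\to w(z)$ uniformly in $z$, by dominated convergence.

Let $x=1-a(\ln n)^{2/\beta}$. Then $F(x)^{n-1}$ and $\mathbb P(v_{(2)}<x)$ are negligible, and $(1-x)(1-F_0(x))=o(a)$.

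Call a tip *weak* if $\ell_i(t)\le x$, and *strong* otherwise. Call a tip profile *regular* if all its weak tips are credible. By Lemma 1 the equilibrium profile is almost surely regular, and in a skeptical equilibrium every profile is regular. Let $q$ be the probability that bidder $0$ withdraws, given the tips. Let
$$R=\mathbb E\big[(M_A-v_0)^+\mathbf 1_{D^c}\big].$$

The next lemma shows that selective censorship has little effect.

**Lemma 2.** *There is a negligible $\varepsilon>0$ such that, at every regular profile:*

*(a) every weak tip has $mt_i\le\varepsilon/n$;*

*(b) $F_0(\min\{x,mT-\varepsilon\})\le q\le F_0(mT+\delta)$;*

*(c) if bidder $0$ enters and leaves in a bid with a strong tip, then $v_0>x$ and $mT>x$.*

*Moreover:*

*(d) up to negligible terms, $\mathbb P(H)$ and $\mathrm{Rev}$ both equal $(1+o(1))\mathbb P(D)$, and $R=o(a)\,\mathbb P(D)$.*

*Proof.* (a) Bidder $0$ never censors a tip $t$ when $v_0<mt$, so $\mathbb P_t(i\in A)\ge F_0(mt)$. For a weak credible tip, (1) gives $mt\,F_0(mt)\le mF(x)^{n-1}$. The right side is negligible. Hence so is $n\cdot mt$, uniformly over such tips.

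(b) The upper bound follows from (3). If bidder $0$ enters with $v_0\le x$, he must censor every strong tip, which by (a) costs at least $mT-\varepsilon$. This gives the lower bound.

(c) If $j\in A$ has a strong tip, then $v_0\ge\ell_j(t_j)>x$. Now (3) gives $mT_A\ge\ell_j(t_j)>x$.

(d) Let $W$ be the event that he enters and leaves in a strong tip, and let $W'$ be the rest of $D^c$. By (c), $\mathbb P(W)\le(1-F_0(x))\,\mathbb P(mT>x)$. By (b), $\mathbb P(D)\ge F_0(x-\varepsilon)\,\mathbb P(mT>x)$. Hence
$$\mathbb P(W)\le2(1-F_0(x))\,\mathbb P(D).$$
On $W'$ we have $mT_A\le\varepsilon$, so (3) gives $\mathbb E[\min\{v_0,M_A\}\mathbf 1_{W'}]\le\varepsilon$. This bounds bidder $0$'s expected payment to the seller on $W'$. By Markov's inequality it also gives $\mathbb P(H\cap W')\le F_0(\sqrt\varepsilon)+\sqrt\varepsilon$, which is negligible.

On $D$ the price is $v_{(2)}$, which lies in $[x,1]$ except with negligible probability. The claims about $\mathbb P(H)$ and $\mathrm{Rev}$ follow. Finally, $R\le(1-x)\mathbb P(W)+\mathbb P(H\cap W')$. ∎

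**Payoffs.** Given the tips, $D$ is independent of the honest values. Therefore
$$u_i(v,t)=\mathbb E_t\big[q\,\big((v-Y_i)^+-t\big)\big]+g_i(v,t)-t\,e_i(t).\tag{6}$$
Here $g_i\ge0$ is her expected auction surplus on $D^c$, and $e_i(t)=\mathbb P_t(D^c,\ i\in A)$. An honest winner on $D^c$ pays at least $v_0$, so $\sum_i\mathbb E\,g_i(v_i,t_i)\le R$. The total equilibrium payoff $U=\sum_i\mathbb E\,u_i(v_i,t_i)$ thus satisfies
$$U\le\mathbb E[\Delta\mathbf 1_D]+R.\tag{7}$$

**Moments.** By (2), $\mathbb E[qT]\le\mathbb E[q\Delta]$. By Lemma 2(b), $q^{1/\alpha}\lesssim mT+\delta$. Hölder's inequality and (E2) now give
$$\mathbb E\,q^{1+1/\alpha}\lesssim\mathbb E[q(\lambda Z+\delta)]\lesssim\lambda\,\|q\|_{1+1/\alpha}.$$
Hence $\|q\|_{1+1/\alpha}\lesssim\lambda^\alpha$. Applying Hölder's inequality and (E2) again, for all $L\ge0$,
$$\mathbb E\big[qZ\mathbf 1\{Z\ge L\}\big]\le\rho(L)\,\lambda^\alpha,\tag{8}$$
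where $\rho$ is finite, does not depend on $n$, and tends to zero as $L\to\infty$. The lower bound in Lemma 2(b) also gives
$$\min\{1,mT\}^\alpha\lesssim q+\varepsilon^\alpha.\tag{9}$$

### A.3. Proof of Proposition 3

By Lemma 2(d), it is enough to prove each claim for $\mathbb P(D)$.

**Part (i).** We have $\mathbb P(D)=\mathbb Eq\le\|q\|_{1+1/\alpha}\lesssim\lambda^\alpha$.

**Part (ii).** Suppose that $\mathbb P(D)=o(\min\{1,\lambda\}^\alpha)$ along a subsequence. By Proposition 4, whose proof does not use the present one, $\lambda$ is bounded along it.

By (7) and (8), $U\le aL\,\mathbb P(D)+a\rho(L)\lambda^\alpha+R$ for every $L$. Hence $U=o(a\lambda^\alpha)$. By (9), $\mathbb E\min\{1,mT\}^\alpha=o(\lambda^\alpha)$.

Fix $\zeta>0$ small enough that $2\zeta\lambda\le1/2$. Let bidder $i$ deviate to an admissible tip $t\in[\zeta a,2\zeta a]$. By skepticism and Lemma 2(a), this tip is strong. If $v_0<mt$, bidder $0$ can neither censor it nor enter while leaving it in, so he withdraws. Her expected auction surplus is therefore at least $F_0(mt)S(v)$.

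By Lemma 2(c), she pays the tip only if he withdraws or $mT_{-i}>x-1/2$. Using Lemma 2(b) and Markov's inequality,
$$\mathbb P_t(i\in A)\lesssim(mt)^\alpha+\delta^\alpha+\mathbb E\min\{1,mT\}^\alpha.$$
The last two terms are $o((mt)^\alpha)$. So $\mathbb P_t(i\in A)\le C_1F_0(mt)$ for large $n$, where $C_1$ does not depend on $\zeta$. By (E3), every type with $z_i\le1$ then has
$$u_i(v_i,t)\ge a\,F_0(mt)\big(w(1)/2-2C_1\zeta\big).$$
For small $\zeta$ this is at least a positive multiple of $a\lambda^\alpha$. All other types earn at least zero, and $n\,\mathbb P(z_i\le1)\to1$. This contradicts $U=o(a\lambda^\alpha)$.

**Part (iii).** Now $\alpha=1$ and $\lambda\to0$. Put
$$s_i=t_i/a,\qquad X=\sum_is_i,\qquad\theta=\mathbb EX,\qquad\theta_i=\theta-\mathbb Es_i.$$

*Step 1: scaled tips are bounded.* Let $t\ge a$ be credible. By (1) and Lemma 2(b),
$$t\,F_0(mt)\le\mathbb E_t[q(1-Y_i)]\lesssim a\,\mathbb E\big[\big(\min\{1,mt\}+\min\{1,mT\}+\delta\big)Z\big].$$
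The last expectation is under equilibrium play. We have used $T_{-i}\le T$, and the fact that the law of $(T_{-i},Y_i)$ does not depend on $i$'s tip.

By (8) with $L=0$, (9) and (E2), the right side is $\lesssim a(\min\{1,mt\}+\lambda)$. Since $\lambda\le\min\{1,mt\}\lesssim F_0(mt)$, we get $t\lesssim a$. So $s_i\le K$ almost surely, for a constant $K$ that we take larger than $w(0)$.

*Step 2: $X$ has bounded moments.* The $s_i$ are independent, so $\operatorname{Var}X\le K\theta$. If $\theta\ge8K$, Chebyshev's inequality gives $\mathbb P(X\ge\theta/2)\ge1/2$. Then (9) and part (i) give $\min\{1,\lambda\theta/2\}\lesssim\lambda$. Since $\lambda\to0$, it follows that $\theta$ is bounded. Using $e^y\le1+2y$ on $[0,1]$, we obtain $\mathbb Ee^{X/K}\le e^{2\theta/K}$, which is bounded.

*Step 3: payoffs are nearly quadratic.* Consider a profile with total tip $a\sigma$. By Lemma 2(b), the difference $q/(\gamma\lambda)-\sigma$ tends to zero uniformly for bounded $\sigma$, and its absolute value is always $\lesssim1+\sigma$. By Step 2 it tends to zero in $L^2$. This holds on path, and uniformly over deviations by one bidder to a tip $as$ with $s\le K$. In particular,
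$$\mathbb P(D)=\gamma\lambda\,(\theta+o(1)),\qquad\mathbb P_{as}(D)=\gamma\lambda\,(s+\theta_i+o(1)).\tag{10}$$

For such tips the last term of (6) is $o(a\lambda)$. Indeed, a weak tip is negligible, and a strong tip has $e_i\le\mathbb P(\lambda(K+X)>x)=O(\lambda^2)$ by Lemma 2(c).

Substitute $q/(\gamma\lambda)=s+T_{-i}/a+o(1)$ into (6), bounding the error by Cauchy–Schwarz and (E2). With (E3), this gives
$$\frac{u_i(v,as)-g_i(v,as)}{\gamma\lambda a}=B_i(v)+s\big(w(z)-\theta_i\big)-s^2+o(1),$$
uniformly in $i$, in $v=1-az$ and in admissible $s\le K$. The term $B_i(v)=\mathbb E[T_{-i}(v-Y_i)^+]/a^2$ does not depend on $s$.

For type $z_i$, the quadratic is maximized over $s\ge0$ at
$$s_i^*=\tfrac12\big(w(z_i)-\theta_i\big)^+.$$
At any $s\ge0$ it falls short of this maximum by at least $(s-s_i^*)^2$. There is an admissible scaled tip within $\delta/a=o(1)$ of $s_i^*$, and $g_i\ge0$ at that tip. Optimality of $s_i$ therefore gives, almost surely,
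$$(s_i-s_i^*)^2\le o(1)+\frac{g_i(v_i,t_i)}{\gamma\lambda a}.\tag{11}$$
The expectations of the last terms sum over $i$ to at most $R/(\gamma\lambda a)$. This tends to zero by Lemma 2(d) and part (i).

*Step 4: the limit of $\theta$.* Pass to any subsequence on which $\theta$ converges, say to $\theta_\infty$. Since $\mathbb E\,w(z_i)\to0$, (11) gives $\max_i\mathbb Es_i\to0$. So $\theta_i\to\theta_\infty$ uniformly in $i$.

Fix $L>0$. Since $n\,\mathbb P(z_i<L)$ is bounded, (11) and Cauchy–Schwarz give $\sum_i\mathbb E[|s_i-s_i^*|\mathbf 1\{z_i<L\}]\to0$. By (E1),
$$\sum_i\mathbb E\big[s_i\mathbf 1\{z_i<L\}\big]\to\frac12\int_0^L\big(w(z)-\theta_\infty\big)^+\beta z^{\beta-1}dz.\tag{12}$$
The left side is at most $\theta$, which rules out $\theta_\infty=0$.

By (10), every equilibrium tip is now paid with probability at least $\gamma\lambda\theta_\infty/2$. Apply (2) with $y=1-aL$, and then (8):
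$$\frac{\gamma\lambda\theta_\infty}2\sum_i\mathbb E\big[s_i\mathbf 1\{z_i\ge L\}\big]\le\mathbb E\big[qZ\mathbf 1\{Z\ge L\}\big]\le\rho(L)\lambda.$$
So the types omitted from (12) contribute at most $2\rho(L)/(\gamma\theta_\infty)$ to $\theta$. Letting $L\to\infty$ shows that $\theta_\infty$ solves (5). Hence $\theta\to\kappa_\beta$, and (10) completes the proof. ∎

### A.4. Proof of Proposition 4

We have $\mathbb P(v_0\ge v_{(1)})\to0$. Together with Lemma 2(d), this shows that each of statements 2–4 is equivalent to $\mathbb P(D)\to1$. Statement 1 says that $\lambda\to\infty$.

**Sufficiency.** Suppose that $\lambda\to\infty$. The smallest admissible tip $t\ge1/m$ is $o(a)$, and almost surely it is not censored. It gives type $v$ a payoff of at least
$$\mathbb E\big(v-\max\{Y_i,v_0\}\big)^+-t=\int_0^vF^{n-1}(y)F_0(y)\,dy-t\ \ge\ S(v)-S(x)-(1-F_0(x))S(1)-t.$$
This is $S(v)-o(a)$, uniformly in $v$. Use this bound for types with $z_i<L$, and the bound zero for the others. Since $n\,\mathbb P(z_i<L)$ is bounded,
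$$U\ge\mathbb E\big[\Delta\mathbf 1\{v_{(1)}>1-aL\}\big]-o(a)\ge\mathbb E\Delta-a\,\mathbb E[Z\mathbf 1\{Z\ge L\}]-o(a).$$
As $L$ is arbitrary, (E2) gives $U\ge\mathbb E\Delta-o(a)$. Compare this with (7), where $R=o(a)$. We obtain $\mathbb E[(\Delta/a)\mathbf 1_{D^c}]\to0$. By (E1), $\mathbb P(D^c)\to0$.

**Necessity.** Suppose that, along a subsequence, $\lambda$ is bounded and $\mathbb P(D)\to1$. Choose $b>0$ with $F_0(3b)\le1/2$. Then choose $L$ such that $\lambda\,\mathbb E[Z\mathbf 1\{Z\ge L\}]\le b/4$ along the subsequence.

Let $T^L=\sum_it_i\mathbf 1\{z_i\ge L\}$. By (2), $\mathbb E[mT^L\mathbf 1_D]\le b/4$. Therefore
$$\mathbb P(mT^L>b)\le\tfrac14+o(1).$$

We transfer this estimate to the event $Q$ that $z_i\ge L$ for all $i$. Take mutually independent variables $t_i'$ and $I_i$, where $t_i'$ has the law of $t_i$ given $z_i\ge L$, and $I_i$ is Bernoulli with mean $\mathbb P(z_i<L)=O(1/n)$. Then $T'=\sum_it_i'$ has the law of $T$ given $Q$, and $\sum_i(1-I_i)t_i'$ has the law of $T^L$.

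Conditional on the $t_i'$, Markov's inequality gives $\mathbb P(\sum_iI_it_i'>T'/2)=O(1/n)$. Hence
$$\mathbb P(mT\le2b\mid Q)\ge\tfrac34-o(1).$$
By (3), bidder $0$ does not withdraw when $mT\le2b$ and $v_0>3b$. Since $\mathbb P(Q)\to e^{-L^\beta}$, we get $\mathbb P(D^c)\ge\frac38e^{-L^\beta}-o(1)$, a contradiction. ∎

### A.5. Proof of Proposition 5

Let $t^*=1/(2m)$. Let $v^*\in(0,1)$ solve $(v^*)^{n-1}(mv^*+\tfrac12)=1$, and put $p=(v^*)^{n-1}$. Then $v^*\to1$ and $p\to p_m\le2/3$.

Honest bidders tip $t^*$ if $v\ge v^*$, and zero otherwise. Beliefs after these two tips follow Bayes' rule. Any other tip is attributed to value $1$.

**Bidder $0$.** Suppose that $k$ bidders tip $t^*$ and the rest tip zero. Bidder $0$ always censors the zero tips, which is free. In addition:

- If $k=0$, he bids.
- If $k=1$, he censors the remaining bid and bids when $v_0\ge1/2$. Otherwise he leaves it in and does not bid.
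- If $k\ge2$, he leaves these $k$ bids in, and bids when $v_0>v^*$.

Each tip $t^*$ costs $1/2$ to censor, and leaving one in limits his auction surplus to $(v_0-v^*)^+$. Since $v^*>1/2$, these choices are optimal.

At any other profile, he takes an optimal action if some action gives a positive payoff, and withdraws otherwise. An action with a positive payoff must censor every bidder believed to have value $1$.

**Honest bidders.** A zero tip gives payoff zero. For $v\le v^*$, the tip $t^*$ gives
$$\frac{pv}2-t^*\Big(1-\frac p2\Big),$$
which is increasing in $v$ and vanishes at $v^*$. For $v>v^*$, the derivative of the payoff from $t^*$ is the probability of winning, $p/2+(v^{n-1}-p)v$. So the prescribed choice between $0$ and $t^*$ is optimal.

Any other tip $t$ gives $d(v)=\mathbb E_t[\mathbf 1_D((v-Y_i)^+-t)]$. If $Y_i<v^*$, bidder $0$ withdraws exactly when $v_0\le mt$. If $Y_i\ge v^*$, he withdraws at least when $v_0\le1/2$. Thus $\mathbb P_t(D)\ge(1-p)/2\ge1/7$ for large $n$. Recall that $S\le1/n$.

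If $t\ge7/n$, then $d(v)\le1/n-t/7\le0$ for every $v$. If $t<7/n$ and $v\le v^*$, then $d(v)\le mt/n-t/7\le0$ once $n\ge7m$. If $t<7/n$ and $v>v^*$, then for large $n$,
$$d'(v)=\mathbb P_t(D,\ Y_i<v)\le\frac{7mp}n+v^{n-1}-p<\frac p2+(v^{n-1}-p)v,$$
because $1-v\le1-v^*\to0$. So $d$ starts weakly below the equilibrium payoff at $v^*$ and grows more slowly. No deviation is profitable.

**The outcome.** The number $k$ converges in law to a Poisson variable with mean $\ln(1/p_m)$. Bidder $0$ wins surely if $k=0$, with probability $1/2$ if $k=1$, and with probability at most $1-v^*\to0$ if $k\ge2$. His probability of winning therefore tends to $p_m+\frac{p_m}2\ln(1/p_m)$. ∎
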